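\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}[section]
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\GE}{\mathrm{GE}}

\title{A Counting Proof of the Generalization Error Bound for Pruned DNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pruning perturbs the hidden layers of a deep neural network (DNN). Pitas, Davies and Vandergheynst bounded the Generalization Error (GE) of the pruned network through a chain of results on decision boundaries, margins and algorithmic robustness. We give a direct proof whose only external ingredient is Hoeffding's inequality: near the training set the pruned network is a lookup table, and there are few such tables. One argument covers any number of pruned layers, recovers the constants $A$ and $B$ of the original bound, and allows the margin to depend on the data. We also show that the theorem is false if read literally, because the score normalization and the formula for the layer error lack the properties that the original proof attributes to them. We prove it with these two quantities corrected, and show that neither correction can be omitted.
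\end{abstract}

\section{Introduction}
Trained DNNs can often be made much smaller by deleting weights. Layerwise methods such as Net-Trim \citep{aghasi}, LOBS \citep{dong} and FeTa \citep{feta} do so while keeping the response of each layer almost unchanged on the training set. It is then natural to ask how the pruned network behaves on new data.

In \citet{feta} the authors answer with a bound of the form $\GE\le A\,\Gamma^{-k/2}+B$. Here $k$ is the intrinsic dimension of the data and $\Gamma$ is the normalized score of the original network minus a pruning penalty. Their Theorem 3.2 treats one pruned layer and their Theorem 3.3 treats several. Both proofs select a point on the new decision boundary and estimate its distance from the training sample of smallest score, assuming that pruning preserves the decision at that sample. The resulting margin is passed to a bound of \citet{sokolic}. That bound rests on the robustness theorem of \citet{xu}, which combines a decomposition of the risk into conditional expectations with the Bretagnolle--Huber--Carol multinomial inequality. A later version for hard thresholding \citep{revisit} uses the same framework, and we know of no other proof of the pruning bound.

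The ideas we use all have precedents. Layer-by-layer error recursions appear in \citet{aghasi}, \citet{neyshabur} and \citet{feta}. We take the partition into small cells, and the union bound over its size, from \citet{xu}. Counting hypotheses is the classical Occam argument \citep{blumer}, which \citet{arora} apply to compressed networks; a similar count underlies the multinomial inequality itself. In \citet{kawaguchi} the authors control the empty cells by passing to their complement, as we do. Finally, \citet{kontorovich} count labelings of a cover to obtain one-sided margin bounds that are logarithmic in the number of classes.

\subsection{Contributions}
\begin{itemize}
\item We prove the single-layer and multilayer bounds together, in three short steps (Appendix B). The proof needs no boundary point, margin theorem, robustness theorem or multinomial inequality. That pruning preserves the training decisions is a consequence of the argument, not an assumption.
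\item The same steps give a stronger result. The bound holds for all networks simultaneously, and its dependence on the number of classes improves from $\sqrt{N_y}$ to order $\sqrt{\log N_y}$.
\item We correct two formulas on which the printed theorem depends (Section 2). One network, pruned by FeTa itself, shows that the theorem fails if either formula is left as printed (Section 4).
\end{itemize}

\subsection{Notation and Definitions}
Inputs lie in $\cX\subseteq\mathbb{R}^N$ and labels in $\cY=\{1,\dots,N_y\}$, with $N_y\ge2$. The training samples $s_j=(\bx_j,y_j)$, $1\le j\le m$, are i.i.d.\ with law $P$, and $P_m$ is their empirical law. All sets and maps are measurable. For the $0$--$1$ loss,
\[
\GE(g)=\big|P\{g(\bx)\ne y\}-P_m\{g(\bx)\ne y\}\big|.
\]
Let $\mathcal{N}(\cX;\rho)$ be the least number of Euclidean balls of radius $\rho$ that cover $\cX$. We assume throughout that $\cX$ is a subset of a $C_M$-regular $k$-dimensional manifold, in the sense that
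\begin{equation}\label{cover}
\mathcal{N}(\cX;\rho)\le(C_M/\rho)^k\qquad(0<\rho\le C_M).
\end{equation}
Covering numbers are at least one, so this inequality cannot hold for larger $\rho$. In \citet{feta} it is invoked at $\rho=\Gamma/2$, so the condition $\Gamma\le2C_M$ below is implicit there. We keep the constants of that paper,
\[
A=\sqrt{\frac{\log(2)\,N_y\,2^{k+1}C_M^k}{m}},\qquad
B=\sqrt{\frac{2\log(1/\delta)}{m}},\qquad 0<\delta<1 .
\]

\section{Our formulation}
\subsection{Networks}
The original network is $f^1=f^1_L\circ\dots\circ f^1_1$ and the pruned network is $f^2=f^2_L\circ\dots\circ f^2_1$. For $r=1,2$ we write $\bz^r_i(\bx)$ for the output of the first $i$ layers, with $\bz^r_0(\bx)=\bx$. The classifier $g_r(\bx)$ returns the index of the largest coordinate of $f^r(\bx)\in\mathbb{R}^{N_y}$. Ties are broken by a fixed rule, say in favour of the larger index.

Each original layer $f^1_i$ is Lipschitz with constant $w_i=\|\bW_i\|_2>0$. This is the case when it is an affine map with weight matrix $\bW_i$ followed by a $1$-Lipschitz non-linearity such as the ReLU. The layers $f_i^2$ may be arbitrary maps between the same spaces, so the results cover FeTa and every other pruning method.

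\subsection{Score and Layer Error}
\begin{definition}[Score]\label{score}
Let $\bv_{cc'}=(\boldsymbol{\delta}_c-\boldsymbol{\delta}_{c'})/\sqrt2$, where $\boldsymbol{\delta}_c$ is the $c$-th standard basis vector. With $c=g_1(\bx_j)$, which need not equal $y_j$, the score of $s_j$ is
\[
o(s_j)=\min_{c'\ne c}\bv_{cc'}^Tf^1(\bx_j).
\]
\end{definition}

The definition in \citet{feta} multiplies by $\sqrt2$ instead of dividing, which gives a vector of norm $2$. The proofs there use $\|\bv_{cc'}\|_2=1$, and we adopt that normalization.

\begin{definition}[Layer Error]\label{error}
An error bound for layer $i$ is a number $C_{i2}$ such that
\[
\|f^2_i(\ba)-f^1_i(\ba)\|_2^2\le C_{i2}
\qquad\text{for all }\ba=\bz^2_{i-1}(\bx),\ \bx\in\cX .
\]
For an unpruned layer we take $C_{i2}=0$. When only layer $i_\star$ is pruned we write $C_2=C_{i_\star2}$.
\end{definition}

This inequality is the property of $C_2$ asserted in Theorem 3.1 of \citet{feta}, and the only one used afterwards. The value given there, $C_1+(B_1+B_2)\epsilon$, comes from applying the triangle inequality to squared norms and can be too small. We give a valid value next.

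\section{Generalization Error}
\subsection{Generalization Error of Pruned Layer}
Fix a layer $i$ and let $\ba_j=\bz^2_{i-1}(\bx_j)$. We make the three assumptions of \citet{feta}. The training errors satisfy $\|f_i^2(\ba_j)-f_i^1(\ba_j)\|_2^2\le C_1$. Every input $\ba=\bz^2_{i-1}(\bx)$ satisfies $\|\ba-\ba_j\|_2^2\le\epsilon$ for some $j$. The original and pruned weights have upper frame bounds $B_1$ and $B_2$, so that $f_i^1$ and $f_i^2$ have Lipschitz constants $\sqrt{B_1}$ and $\sqrt{B_2}$.

\begin{theorem}\label{layer}
Under these assumptions an error bound for layer $i$ is
\[
C_{i2}=\big(\sqrt{C_1}+\sqrt{B_1\epsilon}+\sqrt{B_2\epsilon}\big)^2
\le3\big(C_1+(B_1+B_2)\epsilon\big).
\]
\end{theorem}

Appendix A contains the proof. The next two theorems hold for any error bounds, however they are obtained.

\subsection{Generalization Error of Classifier}
Let $o(\tilde s)$ be a number with $o(\tilde s)<o(s_j)$ for all $j$, and put $\gamma=o(\tilde s)/\prod_iw_i$. The main theorem of \citet{feta} then reads as follows.

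\begin{theorem}\label{single}
Assume \eqref{cover}, and let $g_2$ be obtained from $g_1$ by pruning layer $i_\star$ with error bound $C_2$. Put
\[
\Gamma=\gamma-\sqrt{C_2}\,\frac{\prod_{i>i_\star}\|\bW_i\|_2}{\prod_i\|\bW_i\|_2}.
\]
With probability at least $1-\delta$, whenever $0<\Gamma\le2C_M$,
\[
\GE(g_2)\le A\,\Gamma^{-k/2}+B .
\]
\end{theorem}

This is the special case of the next theorem in which $C_{i2}=0$ for $i\ne i_\star$.

\begin{theorem}\label{multi}
Assume \eqref{cover}. With probability at least $1-\delta$, the following holds simultaneously for all networks $f^1,f^2$, score bounds $o(\tilde s)$ and error bounds $C_{i2}$. If
\begin{equation}\label{Gamma}
\Gamma=\frac{o(\tilde s)-\sum_{i}\sqrt{C_{i2}}\prod_{l>i}w_l}{\prod_iw_i}>0
\end{equation}
and $n=\lceil(2C_M/\Gamma)^k\rceil$, then
\begin{equation}\label{sharp}
\GE(g_2)\le\tau_n:=\sqrt{\frac{n\log(3N_y+3)+\log(1/\delta)}{2m}} .
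\end{equation}
In particular, $\GE(g_2)\le A\,\Gamma^{-k/2}+B/2$ whenever $0<\Gamma\le2C_M$.
\end{theorem}

The proof is in Appendix B. It compares the \emph{pruned} network at a \emph{test} point directly with the \emph{original} network at a nearby \emph{training} point. Moving the input and changing the layers are then terms of a single recursion. Uniformity matters because the weights and scores, and hence $\Gamma$, are known only after the sample is drawn.

Changing one line of the proof gives a bound that needs only training errors.

\begin{corollary}\label{train}
Theorem \ref{multi} remains true if each $w_i$ is replaced by a Lipschitz constant $\bar w_i>0$ of $f_i^2$, and each $C_{i2}$ by a number $C_{i1}$ that bounds $\|f_i^2(\ba)-f_i^1(\ba)\|_2^2$ at the $m$ points $\ba=\bz^1_{i-1}(\bx_j)$.
\end{corollary}

See Appendix C. If pruning does not increase the spectral norm of layer $i_\star$, we may take $\bar w_i=w_i$. In that case Theorem \ref{single} holds with the printed value $C_2=C_1+(B_1+B_2)\epsilon$, and even with $C_2=C_1$.

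\section{A Counterexample to the Printed Statement}
We now check that the two changes made in Section 2 are needed. Let $\bx$ be uniform on $\cX=[0,1]\times\{1\}$, let $N_y=2$, and let the label always be $1$. Then \eqref{cover} holds with $k=C_M=1$.

\begin{theorem}\label{counter}
For every $m$ and every training set there is a four-layer ReLU classifier $g_1$, with widths depending only on $m$, such that pruning its third layer by FeTa with the $\ell_1$ regulariser gives $\GE(g_2)\ge1/2$. Yet, for an admissible $o(\tilde s)$, the quantity $\Gamma$ of Theorem \ref{single} lies in $[1/40,2]$ if it is computed with the printed score, with the printed value of $C_2$, or with both.
\end{theorem}

The construction is in Appendix D. In all three cases the claimed bound is at most $\sqrt{320\log(2)/m}+B$, so for large $m$ it fails with probability one. The pruned layer in the example relies on a feature that is large on the training set and vanishes on at least half of the input space.

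\section{Conclusion}
The GE bound for pruned DNNs follows from one Lipschitz recursion and one union bound over lookup tables. With the score and the layer error defined as the original proof uses them, this recovers the single-layer and multilayer theorems with their constants, uniformly over networks. With either printed formula the general statement is false.

\appendix

\subsection*{A. Proof of Theorem \ref{layer}}
Given $\ba$, choose $j$ with $\|\ba-\ba_j\|_2\le\sqrt\epsilon$. The triangle inequality through $f_i^2(\ba_j)$ and $f_i^1(\ba_j)$ gives
\[
\|f_i^2(\ba)-f_i^1(\ba)\|_2\le\sqrt{B_2\epsilon}+\sqrt{C_1}+\sqrt{B_1\epsilon}.
\]
The inequality in the statement is Cauchy--Schwarz. \qed

\subsection*{B. Proof of Theorems \ref{single} and \ref{multi}}
We use the inequality of \citet{hoeffding} in the following form: for a fixed set $\cE\subseteq\cX\times\cY$ and $\tau>0$, the probability that $P_m(\cE)-P(\cE)>\tau$ is at most $e^{-2m\tau^2}$.

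\paragraph{Step 1: $g_2$ is constant within distance $\Gamma$ of each training input.}
Let $\bx\in\cX$ satisfy $\|\bx-\bx_j\|_2\le\Gamma$, and put $e_i=\|\bz^2_i(\bx)-\bz^1_i(\bx_j)\|_2$. With $\ba=\bz^2_{i-1}(\bx)$ and $\ba'=\bz^1_{i-1}(\bx_j)$,
\begin{equation}\label{rec}
e_i\le\|f_i^2(\ba)-f_i^1(\ba)\|_2+\|f_i^1(\ba)-f_i^1(\ba')\|_2
\le\sqrt{C_{i2}}+w_ie_{i-1}.
\end{equation}
Since $e_0\le\Gamma$, iterating and using \eqref{Gamma} gives
\[
e_L\le\Gamma\prod_iw_i+\sum_i\sqrt{C_{i2}}\prod_{l>i}w_l=o(\tilde s).
\]
Let $c=g_1(\bx_j)$. For every $c'\ne c$ the vector $\bv_{cc'}$ has norm one, so $\bv_{cc'}^Tf^2(\bx)\ge o(s_j)-e_L>0$. Hence $g_2(\bx)=c$.

\paragraph{Step 2: there are few lookup tables.}
For each $n\ge1$, \eqref{cover} gives a cover of $\cX$ by at most $n$ balls of radius $C_Mn^{-1/k}$. Fix it before sampling, and assign each point to the first ball containing it. This partitions $\cX$ into at most $n$ cells of diameter at most $2C_Mn^{-1/k}$.

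An \emph{$n$-table} is a map $T:\cX\to\cY\cup\{0\}$ that is constant on each cell, where $0$ stands for a blank entry. It determines two sets,
\[
\{(\bx,y):T(\bx)=y\}\qquad\text{and}\qquad\{(\bx,y):T(\bx)\notin\{0,y\}\}.
\]
There are at most $(N_y+1)^n$ such tables, and
\[
\sum_{n\ge1}2(N_y+1)^ne^{-2m\tau_n^2}=2\delta\sum_{n\ge1}3^{-n}=\delta .
\]
So with probability at least $1-\delta$, for every $n$, both sets $\cE$ of every $n$-table satisfy $P_m(\cE)-P(\cE)\le\tau_n$. This event does not involve the networks, and we assume from now on that it occurs.

\paragraph{Step 3: replace $g_2$ by a table.}
Put $\nu=(2C_M/\Gamma)^k$ and $n=\lceil\nu\rceil$, so that the cells have diameter at most $\Gamma$. Let $T=g_2$ on the cells that contain a training input, and $T=0$ elsewhere. By Step 1, $T$ is an $n$-table.

The sets $\{g_2(\bx)=y\}$ and $\{g_2(\bx)\ne y\}$ are complementary, so $P_m-P$ takes the value $\GE(g_2)$ on one of them. Delete from that set the points with $T(\bx)=0$. No training sample is deleted, so its $P_m$-measure is unchanged, while its $P$-measure can only decrease. What remains is one of the two sets of $T$. Therefore $\GE(g_2)\le\tau_n$, which is \eqref{sharp}.

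Finally, if $\Gamma\le2C_M$ then $\nu\ge1$ and $n\le2\nu$. As $3N_y+3\le4^{N_y}$ for $N_y\ge2$,
\[
\tau_n\le\sqrt{\frac{2\log(2)N_y\nu}{m}}+\sqrt{\frac{\log(1/\delta)}{2m}}
=A\,\Gamma^{-k/2}+\frac B2 .
\]
This proves Theorem \ref{multi}, and with it Theorem \ref{single}. \qed

\subsection*{C. Proof of Corollary \ref{train}}
In \eqref{rec}, pass through $f_i^2(\ba')$ instead of $f_i^1(\ba)$:
\[
e_i\le\|f_i^2(\ba)-f_i^2(\ba')\|_2+\|f_i^2(\ba')-f_i^1(\ba')\|_2
\le\bar w_ie_{i-1}+\sqrt{C_{i1}}.
\]
The rest of Appendix B is unchanged. \qed

\subsection*{D. Proof of Theorem \ref{counter}}
\paragraph{The original network.}
Write $\bx=(t,1)$, $\bx_j=(t_j,1)$ and $t_+=\max(t,0)$. The function
\[
\phi(t)=\big(1-4m\min_j|t-t_j|\big)_+
\]
equals $1$ at each $t_j$ and vanishes on a subset of $[0,1]$ of measure at least $1/2$. It is compactly supported and piecewise linear, with slopes $0,\pm4m$ and at most $3m$ breakpoints. Hence
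\[
2\phi(t)=\sum_{r=1}^{3m}c_r(t-\kappa_r)_+,
\qquad |c_r|\le16m,\quad|\kappa_r|\le5/4 .
\]
Put $\eta=1/(3m)$ and $d=7000m^5$, and fix any $\theta\in[0,1/8]$. The layers are as follows.
\begin{enumerate}
\item A ReLU layer with rows $\eta(1,-\kappa_r)$ and $(0,1)$ outputs the numbers $\eta(t-\kappa_r)_+$ and the constant $1$. Its squared Frobenius norm is at most $1+9m\eta^2\le2$, so $1\le w_1\le\sqrt2$.
\item A ReLU layer outputs $\ba=(2\phi(t),1,\dots,1)\in\mathbb{R}^{1+d}$. Its matrix is block diagonal. One block is the row $(c_r/\eta)_r$, of squared norm at most $6912m^5<d$, and the other is a column of $d$ ones. So $w_2=\sqrt d$.
\item One ReLU unit with weights $(0,1/d,\dots,1/d)$ outputs $z=1$. So $w_3=1/\sqrt d$.
\item The output layer is $z\mapsto(z-\theta)(1,-1)/\sqrt2$. So $w_4=1$.
\end{enumerate}
Thus $\prod_iw_i\in[1,2]$. Every training sample has score $1-\theta\ge7/8$, and printed score at least $7/4$. For $\theta=0$ the network has no biases, and for $\theta>0$ the argument does not depend on how ties are broken.

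\paragraph{The pruned network.}
On every training sample the third layer has input $\ba_\circ=(2,1,\dots,1)$ and output $1$. With $\lambda=2$, the FeTa objective \citep[Equation 1]{feta} is
\[
(p_+-1)^2+2\|\bu\|_1,\qquad p=\bu^T\ba_\circ .
\]
Algorithm 1 of that paper linearizes the concave term $-2p_+$ at the current iterate and minimizes the resulting convex function. We run it with the exact ReLU, starting from the original weights, where $p=1$. At any iterate with $p>0$ the convex function is $p_+^2+1-2p+2\|\bu\|_1$.

Now $2\|\bu\|_1\ge|p|$, with equality exactly when $\bu$ is supported on its first coordinate. Also, $p_+^2-2p+|p|$ has the unique minimizer $p=1/2$. The algorithm therefore reaches $\bu=(1/4,0,\dots,0)$ in one step and stays there.

The pruned layer outputs $z=\phi(t)/2$. So $g_2$ is correct on all training samples and wrong wherever $\phi=0$, which gives $\GE(g_2)\ge1/2$.

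\paragraph{The claimed bound.}
We have $C_1=1/4$, $\epsilon=4$, $B_1=1/d$ and $B_2=1/16$. The printed value of $C_2$ is thus $1/2+4/d\le(3/4)^2$, whereas the smallest valid error bound is $\sup_t(1-\phi(t)/2)^2=1$. Here
\[
\Gamma=\frac{o(\tilde s)-\sqrt{C_2}}{\prod_iw_i}.
\]
With the score of Definition \ref{score} and the printed $C_2$, take $o(\tilde s)=4/5$. With the printed score and either value of $C_2$, take $o(\tilde s)=8/5$. In each case the numerator lies in $[1/20,8/5]$, so $\Gamma\in[1/40,2]$. \qed

\end{document}
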